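\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{titlesec}
\usepackage{hyperref}
\titleformat{\subsubsection}[runin]{\normalfont\normalsize\bfseries}{\thesubsubsection}{1em}{}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hmax}{\bar h}
\newcommand{\Inst}{\mathfrak{F}_{L,D}}

\begin{document}

\title{On the Sharp Limits of Extrapolation for Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much the worst-case objective gap of gradient descent on smooth convex functions can be reduced by changing only the point it reports. For constant stepsizes $h\le 1$, Luner and Grimmer showed that reporting $x_0+c(x_N-x_0)$ is worth an additional number of steps of order between $\sqrt{N/\log N}$ and $\sqrt N$. We close this gap, with the sharp constant, for every stepsize sequence bounded away from two. If the stepsizes sum to $T$, the best factor is $c=1+(1+o(1))/\sqrt{T\log T}$, and a planar example shows that slightly larger factors are worse than no extrapolation. Other extrapolations avoid the logarithm. For every positive stepsize sequence, we show that a fixed combination of the iterates, obtained from one semidefinite program, is minimax optimal among all output rules, including nonlinear and randomized ones. We give the optimal value in closed form for all sequences with steps at most $2-(2\log T+O(1))/T$. For $h=1$ it is $LD^2/(4N+1+\sqrt{8N+1})$.
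\end{abstract}

\section{Introduction}
Combining the iterates of a slowly converging method into a better estimate is an old technique, with Richardson extrapolation and Anderson acceleration as standard examples~\cite{Anderson,Bach}. It requires no further oracle calls, so it is natural to ask how much it can guarantee. We study this for gradient descent on a convex function $f:\R^d\to\R$ with $L$-Lipschitz gradient,
\begin{equation}\label{eq:gd}
x_{k+1}=x_k-\frac{h_k}{L}\nabla f(x_k),\qquad k=0,\dots,N-1,
\end{equation}
with predetermined stepsizes $h_k>0$ and with $x_0$ within distance $D$ of a minimizer. Write $T=\sum_{k<N}h_k$. For many stepsize sequences, the worst-case objective gap of $x_N$ is exactly $LD^2/(4T+2)$.

Luner and Grimmer~\cite{LG} proved that no convex combination of the iterates improves on this value, whereas the \emph{simple extrapolation}
\[
x_0+c(x_N-x_0)
\]
does. For constant $h\in(0,1]$, their Theorem~4.1 gives the exact worst case $LD^2/(4Nhc+2)$ for $c-1$ up to a threshold of order $1/\sqrt{N\log N}$, independent of $h$. They also showed that a quadratic rules out $c-1$ beyond order $1/\sqrt N$. Their numerics suggested that the logarithm is necessary, but they left this open, along with the case of stepsizes longer than one. Our first question is therefore:
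\begin{quote}
\emph{What is the best simple extrapolation for the objective gap, and how does it depend on the stepsizes?}
\end{quote}
We show that, to leading order, it depends only on $T$, and that the logarithm is necessary (Theorem~\ref{thm:intro1}).

General combinations of the iterates can do better. In~\cite{LG} the best weights were computed by branch-and-bound for $h=1$ and $N\le25$, without a formula emerging. One could go further and let the weights depend on the observed values and gradients. This leads to our second question:
\begin{quote}
\emph{What is the best guarantee of any rule that sees the whole run of gradient descent?}
\end{quote}
We answer this exactly for every stepsize sequence, and find that fixed weights are always optimal (Theorem~\ref{thm:intro2}).

Our tools come from performance estimation, introduced by Drori and Teboulle~\cite{DT} and made exact by Taylor et al.~\cite{THG}. This framework led to the dynamic stepsizes of Teboulle and Vaisbourd~\cite{TV} and the silver stepsizes of Altschuler and Parrilo~\cite{AP}. Zhang and Jiang~\cite{ZJ} and Grimmer et al.~\cite{GSW} unified these through rules for joining schedules. We use the notion of a \emph{primitive} schedule from~\cite{ZJ}, a close relative of the s-composable schedules of~\cite{GSW}. Zhao~\cite{Zhao} proved s-composability for one balanced constant stepsize at each horizon.

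Two recent works are closest to ours. Liu~\cite{Liu} settled the analogue of our first question for the \emph{gradient norm} and constant $h\in(0,2)$. There the best simple extrapolation is worth only $\Theta(1/\sqrt{\log N})$ steps when $d\ge2$. For a single extrapolation along the full displacement, the objective gap bounds of~\cite[Theorem 2]{Liu} cover $c-1=O(1/(N\sqrt{\log N}))$, far below the range considered here. Two ideas in our proof have counterparts in that work: bounding, through a harmonic sum, the deviation of the displacement from a multiple of the last gradient, and using a hard instance whose gradient is the projection onto a polygon. Hallak~\cite{Hallak}, extending the subgame perfect method of Grimmer et al.~\cite{SPGM}, found the optimal deterministic output for any \emph{given} first-order history when $D$ is unknown. That output solves a cone program built from the history. Our second question concerns the worst case over all histories that gradient descent can produce.

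\subsection{Our Contributions}
Let $\Inst$ be the set of instances $(x_0,f)$ described above, in a dimension $d\ge2$. Denote the worst case of simple extrapolation by
\[
p(c)=\sup_{(x_0,f)\in\Inst} f\bigl(x_0+c(x_N-x_0)\bigr)-\inf f .
\]

\begin{theorem}[Informal, Sharp Gain from Simple Extrapolation]\label{thm:intro1}
Fix $\hmax<2$ and consider any stepsizes in $(0,\hmax]$ with $T$ large. Then $p(c)=LD^2/(4Tc+2)$ for $c-1$ between $0$ and $1/\sqrt{T(\log T+O(1))}$. Every $c$ with $c-1\ge 1/\sqrt{T(\log T-2)}$ is worse than $c=1$. Consequently,
\[
\min_c p(c)=\frac{LD^2}{4T+(4+o(1))\sqrt{T/\log T}}\ .
\]
\end{theorem}

This strengthens~\cite[Theorem 4.1]{LG} for long runs in three ways. It allows nonconstant stepsizes and stepsizes in $(1,2)$. For constant $h<1$, it enlarges the admissible range of $c-1$, and hence the gain, by a factor of at least $(1-o(1))/\sqrt h$. Finally, it comes with a matching lower bound.

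Only the gradients at $x_0,\dots,x_{N-1}$ are evaluated in~\eqref{eq:gd}, so the information gathered does not depend on $h_{N-1}$. Our second result is stated in terms of $S=1+\sum_{k<N-1}h_k$.

\begin{theorem}[Informal, The Optimal Output]\label{thm:intro2}
For any positive stepsizes and in high enough dimension, a fixed extrapolation is minimax optimal among all output rules. Its weights and its worst case are given by one semidefinite program. The optimal worst case equals
\begin{equation}\label{eq:closed}
\frac{LD^2}{4S+1+\sqrt{8S+1}}
\end{equation}
in every dimension $d\geq 2$ when $(h_0,\dots,h_{N-2})$ is any of the following:
\begin{enumerate}
\item[(i)] an arbitrary sequence with steps at most $\max\{\sqrt2,\ 2-(2\log S+10)/S\}$,
\item[(ii)] the dynamic sequence of~\cite{TV},
\item[(iii)] the silver sequence of~\cite{AP}, with $N$ a power of two.
\end{enumerate}
\end{theorem}

For bounded stepsizes, the denominator in~\eqref{eq:closed} is $4T+\sqrt{8T}+O(1)$. So the best output gains a factor of order $\sqrt{\log T}$ more than the best simple extrapolation. The value~\eqref{eq:closed} is attained by lengthening the last step. That such a step achieves this bound after a primitive schedule is due to~\cite{ZJ,GSW}. What we add is its optimality among all outputs and the fact that every sequence in (i) is primitive. As in~\cite{LG}, all of these gains are of lower order and do not compete with momentum methods.

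\paragraph{Outline.} Section~\ref{sec:prelim} sets up notation and the basic inequalities. Section~\ref{sec:prim} proves that the sequences in (i) are primitive, which both main results use. Section~\ref{sec:simple} treats simple extrapolation and Section~\ref{sec:opt} treats arbitrary outputs. Two technical lemmas are proved in the appendix.

\section{Preliminaries and a Performance Estimation Problem}\label{sec:prelim}
In all proofs we rescale so that $L=1$. When proving upper bounds, we also translate so that a minimizer nearest to $x_0$ is $x_\star=0$, with $f(x_\star)=0$. This is harmless, since the outputs we analyze are affine combinations of the iterates. Let $n=N-1$ be the index of the last evaluated gradient, and put
\[
T_k=\sum_{i<k}h_i,\qquad T=T_N,\qquad S=1+T_n,\qquad A_k=S-T_k\quad(k\le n).
\]
For each iterate, define
\[
g_k=\nabla f(x_k),\qquad y_k=x_k-g_k,\qquad F_k=f(x_k)-\tfrac12\|g_k\|^2,
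\]
so that $g_\star=y_\star=0$ and $F_\star=0$. The standard inequality
\begin{equation}\label{eq:smooth}
f(x')\ge f(x)+\ip{\nabla f(x)}{x'-x}+\tfrac12\|\nabla f(x')-\nabla f(x)\|^2
\end{equation}
for $1$-smooth convex functions then reads
\begin{equation}\label{eq:Q}
Q_{i,j}:=F_i-F_j-\ip{g_j}{y_i-y_j}\ge0 .
\end{equation}
The Huber function $H_\eta$ equals $x^2/2$ for $|x|\le\eta$ and $\eta|x|-\eta^2/2$ otherwise. Take $x_0=D$ and $\eta=D/(2T\max\{c,1\}+1)$. All iterates and the simple extrapolation then stay on one linear piece, which gives, as in~\cite{DT,LG},
\begin{equation}\label{eq:huber}
p(c)\ge\frac{LD^2}{4T\max\{c,1\}+2}\qquad\text{for all }c\in\R .
\end{equation}
Low-dimensional examples are extended to $\R^d$ by ignoring the remaining coordinates.

\subsection{Two Basic Inequalities and Primitive Schedules}
The first inequality bounds $f$ at a point where it has not been evaluated.

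\begin{lemma}\label{lem:model}
If $r_0,\dots,r_n\ge0$ and $\sum_k r_k\le1$, then $f(x)\le\sum_k r_kF_k+\frac12\|x-\sum_k r_ky_k\|^2$ for every $x$.
\end{lemma}
\begin{proof}
With $g=\nabla f(x)$, inequality~\eqref{eq:smooth} gives $f(x)\le F_i+\ip{g}{x-y_i}-\frac12\|g\|^2$ for $i\in\{\star,0,\dots,n\}$. Average these with weights $r_k$, placing the remaining weight on $\star$, and maximize the right side over $g$.
\end{proof}

The second tracks distances along the run. Let $w_j=h_j$ for $j<n$ and $w_n=1$. Then $A_k=\sum_{j=k}^nw_j$ and $x_k-y_n=\sum_{j=k}^nw_jg_j$. Define
\[
P_k=\sum_{j=k}^n w_j\Bigl(2(F_j-F_n)+(2-w_j)\|g_j\|^2\Bigr)-A_k^2\|g_n\|^2 ,
\]
and note that $P_n=0$.

\begin{lemma}\label{lem:tele}
For $0\le k\le n$ and $i\in\{\star,0,\dots,n\}$,
\begin{equation}\label{eq:tele}
\|x_k-y_i\|^2-\|y_n-y_i\|^2\ge P_k+A_k^2\|g_n\|^2+2A_k(F_n-F_i).
\end{equation}
\end{lemma}
\begin{proof}
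We have $\|x_j-y_i\|^2-\|x_j-w_jg_j-y_i\|^2=w_j\bigl(2\ip{g_j}{y_j-y_i}+(2-w_j)\|g_j\|^2\bigr)$. By~\eqref{eq:Q}, $\ip{g_j}{y_j-y_i}\ge F_j-F_i$. Summing over $j=k,\dots,n$ gives the claim.
\end{proof}

In particular, $k=0$ and $i=\star$ give
\begin{equation}\label{eq:star}
\|x_0\|^2\ge P_0+\|y_n\|^2+2SF_n+S^2\|g_n\|^2 .
\end{equation}
The schedule $(h_0,\dots,h_{n-1})$ is \emph{primitive} if $P_0\ge0$ on every instance. Expanding the squared distances in~\cite[Definition 2.7]{ZJ} shows that this is the same notion as theirs.

\subsection{A Performance Estimation Problem for the Best Iterate}
Define $\tau=\tau(h)$ by
\begin{equation}\label{eq:pep}
\frac1{2\tau}=\begin{cases}\max & t\\
\text{s.t.}& t\le F_k\qquad k=0,\dots,n\\
& Q_{i,j}\ge0\qquad i,j\in\{\star,0,\dots,n\}\\
&\|x_0\|^2\le1 .\end{cases}
\end{equation}
Here $x_k=x_0-\sum_{j<k}h_jg_j$, and the variables are $t$, the numbers $F_0,\dots,F_n$, and the Gram matrix $G\succeq0$ of $x_0,g_0,\dots,g_n$. The listed constraints are affine in these variables, so~\eqref{eq:pep} is a semidefinite program.

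The constraints involving $\star$ give $0\le F_k\le\ip{g_k}{x_k-g_k}$. Hence $\|g_k\|\le\|x_k\|$, so $G$ and the $F_k$ are bounded and the maximum is attained. They also give $F_0\le1/4$. On the other hand, $H_{1/(2S)}$ with $x_0=1$ has $\min_kF_k=1/(4S)$. Therefore
\begin{equation}\label{eq:taurange}
2\le\tau\le2S .
\end{equation}

\section{Long Schedules with Steps Below Two are Primitive}\label{sec:prim}
The primitive schedules of~\cite{ZJ} are built recursively, so the order of their steps matters. We show that neither structure nor order is needed once the steps stay slightly below two.

\begin{theorem}\label{thm:prim}
The schedule $(h_0,\dots,h_{n-1})$ is primitive whenever
\[
0<h_k\le\max\Bigl\{\sqrt2,\ 2-\frac{2\log S+10}{S}\Bigr\}\qquad\text{for all }k<n .
\]
\end{theorem}

\begin{remark}
The term $2\log S$ is sharp. On $f(x)=x^2/2$ with $x_0=1$, we have $P_0=1-S^2\prod_{k<n}(1-h_k)^2$. For constant $h=2-\epsilon$ with small $\epsilon$, we have $\log\bigl(S^2(1-\epsilon)^{2n}\bigr)=2\log S-\epsilon S+O(\epsilon+\epsilon^2S)$. So for large $S$ the theorem fails if $10$ is replaced by any fixed negative number.
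\end{remark}

\begin{remark}
If the full schedule $(h_0,\dots,h_{N-1})$ is primitive, its last iterate has worst case $LD^2/(4T+2)$ by~\cite[Corollary 2.9]{ZJ}. Under this hypothesis, \cite[Section 3.2]{LG} shows that every nontrivial averaging has a strictly worse objective gap. Theorem~\ref{thm:prim} thus extends that conclusion to all of the schedules above.
\end{remark}

\subsection{Two Lower Bounds on $P_k$}
Throughout this subsection, suppose $h_k\le\hmax$ for all $k<n$, where $1\le\hmax<2$. Set $B=2/(2-\hmax)\ge2$. For $k\le n$, define
\[
e_k=\|g_k\|^2-\|g_n\|^2,\quad \varphi_k=F_k-F_n-(A_k-1)\|g_n\|^2,\quad I_k=\sum_{j=k}^{n-1}h_je_j,\quad J_k=\sum_{j=k}^{n-1}h_jI_j .
\]
All four vanish when the gradient is constant along the run. Since $A_k^2-A_{k+1}^2=h_k(2A_k-h_k)$,
\begin{equation}\label{eq:Pdiff}
P_k-P_{k+1}=h_k\bigl(2\varphi_k+(2-h_k)e_k\bigr).
\end{equation}
The first bound compares consecutive iterates only. For $h_k\geq 1$, the one-step inequality behind it is that of~\cite[Lemma 5]{TV}.

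\begin{lemma}\label{lem:chain}
We have $e_0\ge\dots\ge e_n=0$. For every $k\le n$,
\[
2\varphi_k\ge2I_k-Be_k\qquad\text{and}\qquad P_k\ge2J_k-BI_k .
\]
\end{lemma}
\begin{proof}
Let $\Delta=\|g_k-g_{k+1}\|^2$. The inequality $Q_{k,k+1}+Q_{k+1,k}\ge0$ says $h_k\ip{g_k-g_{k+1}}{g_k}\ge\Delta$, that is,
\[
h_k(e_k-e_{k+1})\ge(2-h_k)\Delta .
\]
This proves monotonicity. By~\eqref{eq:smooth},
\begin{align*}
2\bigl(f(x_k)-f(x_{k+1})\bigr)&\ge2h_k\|g_k\|^2-h_k(e_k-e_{k+1})-(h_k-1)\Delta\\
&\ge2h_k\|g_k\|^2-(B-1)(e_k-e_{k+1}).
\end{align*}
The second line uses $h_k\le B-1$ when $h_k\le1$, and $h_k+\frac{h_k(h_k-1)}{2-h_k}=\frac{h_k}{2-h_k}\le B-1$ when $h_k>1$. Sum from $k$ to $n-1$ and use $2(F_k-F_n)=2(f(x_k)-f(x_n))-e_k$ to get the bound on $\varphi_k$. Inserting it in~\eqref{eq:Pdiff} and summing gives the bound on $P_k$.
\end{proof}

The second bound compares $x_k$ with all later iterates. For $h_k\ge1$, it is the argument of~\cite[Lemma 3.5]{ZJ}, except that we keep the term $P_{k+1}$, which may be negative.

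\begin{lemma}\label{lem:prepend}
Let $k<n$, $A=A_{k+1}$ and $\rho=h_k-1$. Then $P_k\ge(1+\kappa h_k)P_{k+1}+\beta h_ke_k$, where
\[
(\kappa,\beta)=\Bigl(\frac{2A+\rho}{A^2},\ 1\Bigr)\ \text{ if }\rho\le0,\qquad
(\kappa,\beta)=\Bigl(\frac2{A-\rho},\ 1-\rho-\frac{2\rho^2}{A-\rho}\Bigr)\ \text{ if }\rho>0 .
\]
Always $\kappa>0$. If $h_k\le\sqrt2$, then $\beta\ge0$. If $A\ge2B+1$, then $\kappa\le2/(A-1)$ and $\beta\ge1/B$.
\end{lemma}
\begin{proof}
Let $X=x_{k+1}-y_n$ and $U=P_{k+1}+A^2\|g_n\|^2$. Note that $y_k-y_n=X+\rho g_k$ and $F_k-F_n=\varphi_k+(A+\rho)\|g_n\|^2$. Applying~\eqref{eq:tele} at index $k+1$, with $i=n$ and with $i=k$, gives
\[
\|X\|^2\ge U,\qquad 2A(F_k-F_n)\ge U+\|X\|^2+2\rho\ip{X}{g_k}.
\]
If $\rho\le0$, use $2\ip{X}{g_k}\le\|X\|^2/A+A\|g_k\|^2$ and $1+\rho/A>0$. This gives $2A(F_k-F_n)\ge(2+\rho/A)U+\rho A\|g_k\|^2$, that is,
\[
2\varphi_k\ge\kappa P_{k+1}+\rho e_k .
\]
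If $\rho>0$, use $Q_{n,k}\ge0$ in the form $\ip{X}{g_k}\ge F_k-F_n-\rho\|g_k\|^2$. This gives $(A-\rho)(F_k-F_n)\ge U-\rho^2\|g_k\|^2$, that is,
\[
(A-\rho)\varphi_k\ge P_{k+1}-\rho^2e_k .
\]
In both cases the inequality follows from~\eqref{eq:Pdiff}. The remaining claims are clear for $\rho\le0$. For $\rho>0$, they follow from $A\ge1>\rho$, from $2\rho^2\le(1-\rho)^2$ when $\rho\le\sqrt2-1$, and from $1-\rho\ge2/B$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:prim}}
If all steps are at most $\sqrt2$, then $P_n=0$ and Lemma~\ref{lem:prepend} give $P_0\ge0$ by backward induction. Otherwise $\epsilon:=(2\log S+10)/S$ is less than one, and we may take $\hmax=2-\epsilon$. Then $B=2/\epsilon$ and $S\ge5B$. Put $a_k=A_k-1=T_n-T_k$, and let $m$ be the last index with $a_m\ge2B$. Since steps are shorter than two, $T_m>S-2B-3$.

Suppose that $P_0<0$ on some instance. Then $P_k<0$ for all $k\le m$, since otherwise Lemma~\ref{lem:prepend} would carry nonnegativity back to index $0$. We derive two incompatible estimates on $I_m$.

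\subsubsection{The Decay of $I_k$ is at Most Polynomial.}
Let $k<m$. Since $P_{k+1}<0$ and $1+2h_k/a_{k+1}\le(a_k/a_{k+1})^2$, Lemma~\ref{lem:prepend} gives
\[
\frac{P_k}{a_k^2}\ge\frac{P_{k+1}}{a_{k+1}^2}+\frac{h_ke_k}{BS^2}\ .
\]
Sum over $k<m$, and use $P_m\ge-BI_m$ and $a_m\ge2B$. This yields $0>-I_m/(4B)+(I_0-I_m)/(BS^2)$, so
\begin{equation}\label{eq:poly}
I_0<(1+S^2/4)I_m\le S^2I_m .
\end{equation}

\subsubsection{The Decay of $I_k$ is Exponential.}
For $k\le m$, Lemma~\ref{lem:chain} and $P_k<0$ give $I_k>\epsilon J_k$. Hence $J_{k+1}=J_k-h_kI_k\le\exp(-\epsilon h_k)J_k$. Let $l<m$ be the last index with $T_m-T_l\ge1/\epsilon$. It exists because $T_m>3B-3\ge1/\epsilon$. We have $T_l>S-5/\epsilon-5$, so $\epsilon T_l\ge\epsilon S-10=2\log S$. Since $I_k$ is nonincreasing, $J_l\ge(T_m-T_l)I_m\ge I_m/\epsilon$. Therefore
\[
I_m\le\epsilon J_l\le\exp(-\epsilon T_l)\,\epsilon J_0\le I_0/S^2 ,
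\]
which contradicts~\eqref{eq:poly}. \qed

\section{The Logarithm in Simple Extrapolation is Necessary}\label{sec:simple}
We now state our main theorem and its consequence for the best factor. The two parts are proved afterwards, in Sections~\ref{sec:upper} and~\ref{sec:lower}.

\begin{theorem}\label{thm:simple}
For every $\hmax\in[1,2)$, there are constants $K>0$ and $T_{\min}$ such that the following hold for all stepsizes $h_0,\dots,h_{N-1}\in(0,\hmax]$ with $T\ge T_{\min}$ and all $d\ge2$.
\begin{enumerate}
\item[(i)] If $1\le c\le c_-:=1+1/\sqrt{T(\log T+K)}$, then $p(c)=\dfrac{LD^2}{4Tc+2}$.
\item[(ii)] If $c\ge c_+:=1+1/\sqrt{T(\log T-2)}$, then $p(c)>\dfrac{LD^2}{4T+2}$.
\end{enumerate}
Part (ii) holds for all stepsizes in $(0,2]$ once $T$ exceeds an absolute constant.
\end{theorem}

\begin{corollary}\label{cor:best}
In the setting of Theorem~\ref{thm:simple}, every minimizer of $p$ over $\R$ lies in $[c_-,c_+]$, and
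\[
\min_{c\in\R}p(c)=\frac{LD^2}{4T+\bigl(4+O(1/\log T)\bigr)\sqrt{T/\log T}}\ ,
\]
where the implied constant depends only on $\hmax$.
\end{corollary}
\begin{proof}
The function $p$ is finite and convex, hence continuous. It exceeds $p(c_-)$ for $c<c_-$ by~\eqref{eq:huber}, and for $c\ge c_+$ by (ii). By (i) and~\eqref{eq:huber}, its minimum lies between $LD^2/(4Tc_++2)$ and $LD^2/(4Tc_-+2)$.
\end{proof}

For comparison, the threshold of~\cite[Section 4.1]{LG} is at most $1+(1+o(1))/\sqrt{N\log N}$. For fixed $h\le1$, it adds at most $(4+o(1))\,h\sqrt{N/\log N}$ to the denominator. By Corollary~\ref{cor:best}, the correct amount is $(4+o(1))\sqrt{hN/\log N}$ for every fixed $h\in(0,2)$.

\subsection{Proof of Theorem~\ref{thm:simple}(i)}\label{sec:upper}
By~\eqref{eq:huber}, only the upper bound is needed. Abbreviate $g=g_n$, $y=y_n$ and $F=F_n$, and define
\[
q=\ip{g}{y}-F=Q_{\star,n}\ge0,\qquad R=x_0-y-Sg=\sum_{k<n}h_k(g_k-g).
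\]
The vector $R$ measures how far the displacement is from that of a run with constant gradient. The following estimate, proved in Appendix~\ref{app:R}, is the source of the logarithm.

\begin{lemma}\label{lem:R}
There is a constant $C>0$, depending only on $\hmax$, such that the following holds whenever $S\ge C$. For every instance and every $a\in[S-1,2S]$, we have $P_0\ge0$ and
\[
\|R\|\le\sqrt{\bigl(\tfrac12\log S+C\bigr)P_0}+4\|y-ag\|+2\sqrt{Sq}\ .
\]
\end{lemma}

\subsubsection{Reduction to Error Terms.}
Let $\delta=c-1$, $\delta_-=c_--1$ and $x_\sigma=x_0+c(x_N-x_0)$. Set
\[
M=2cT+1,\qquad a=M-S,\qquad r=cT/a,\qquad z=y-ag .
\]
We must show $2Mf(x_\sigma)\le\|x_0\|^2$. Since $T=S-1+h_n$, we have $a-cT=\delta T+h_n>0$, and clearly $a\le2cT$. So $r\in[\frac12,1]$. For large $T$, we also have $S-1\le T\le a\le2S$ and $1-r\le\delta+2/T\le2\delta_-$.

From $x_0-x_N=Tg+R$ we get $x_\sigma=y-(cT-S)g-\delta R$, and hence $x_\sigma-ry=g+(1-r)z-\delta R$. Apply Lemma~\ref{lem:model} with weight $r$ on index $n$. Substituting $F=a\|g\|^2+\ip{g}{z}-q$ gives
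\[
2Mf(x_\sigma)\le M^2\|g\|^2+2M\ip{g}{z}-2Mrq-2M\delta\ip{g}{R}+M\|(1-r)z-\delta R\|^2 .
\]
Since $y+Sg=Mg+z$, inequality~\eqref{eq:star} reads $\|x_0\|^2\ge P_0+\|Mg+z\|^2-2Sq$. Subtracting,
\begin{equation}\label{eq:main}
\|x_0\|^2-2Mf(x_\sigma)\ge P_0+\|z\|^2+2(Mr-S)q+2M\delta\ip{g}{R}-M\|(1-r)z-\delta R\|^2 .
\end{equation}

\subsubsection{Absorbing the Error Terms.}
Let $\Xi=P_0+\|z\|^2+Sq/2\geq 0$. We have $Mr=cT+Sr\ge\frac32S-1$. So for $S\ge4$, the first three terms on the right of~\eqref{eq:main} sum to at least $\Xi$. Next, \eqref{eq:tele} with $k=0$ and $i=n$ gives $\|Sg+R\|^2\ge S^2\|g\|^2$, so $2\ip{g}{R}\ge-\|R\|^2/S$. Finally, Lemma~\ref{lem:R} and the Cauchy--Schwarz inequality give
\[
(\|R\|+2\|z\|)^2\le\bigl(\tfrac12\log S+C+36+8\bigr)\,\Xi .
\]
Thus the right side of~\eqref{eq:main} is at least $(1-\Theta)\Xi$, where
\[
\Theta=M\Bigl(\delta_-^2+\frac{\delta_-}{S}\Bigr)\bigl(\tfrac12\log S+C+44\bigr)
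=\frac{\log T+2C+88}{\log T+K}\Bigl(1+O\bigl(\sqrt{\log T/T}\bigr)\Bigr).
\]
Choose $K=2C+89$. The fraction then equals $1-1/(\log T+K)$, so $\Theta\le1$ for all large $T$. \qed

\subsection{Proof of Theorem~\ref{thm:simple}(ii)}\label{sec:lower}
We perturb the Huber instance by a sideways gradient that decays like the reciprocal of the elapsed stepsize. The iterates then turn around the minimizer. A sideways displacement of size $b\log T$ costs only about $2b^2\log T$ in squared initial distance. Extrapolation continues this sideways motion into a region where $f$ grows quadratically.

Let $h_k\in(0,2]$. Below, ``large $T$'' means larger than an absolute constant. We first take $c=c_+$, and again write $\delta=c-1$, $M=2cT+1$ and $x_\sigma=x_0+c(x_N-x_0)$.

\subsubsection{Construction of the Trajectory.}
Define
\[
t_k=T_k+4,\qquad\Lambda=\sum_{k<N}\frac{h_k}{t_k},\qquad b=\frac{T}{2\Lambda^2},\qquad\gamma_k=\frac b{t_k}\ .
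\]
Since $h_k/t_k\le\frac12$,
\begin{equation}\label{eq:logs}
\log\frac{t_{k+1}}{t_k}\le\frac{h_k}{t_k}\le\frac32\log\frac{t_{k+1}}{t_k},\qquad\text{so}\qquad\log T-\log4\le\Lambda\le\tfrac32\log T
\end{equation}
for large $T$. We build vectors $g_k=(\xi_k,\gamma_k)$ and $y_k=(Y_k,Z_k)$ in $\R^2$ backward in time, writing $s_k=Z_k/Y_k$ and $\nu_k=(-s_k,1)$. Start from $g_N=(1,\gamma_N)$ and $y_N=((2c-1)T,0)$, and set
\begin{equation}\label{eq:back}
g_k=g_{k+1}+(\gamma_k-\gamma_{k+1})\nu_{k+1},\qquad y_k=y_{k+1}+h_kg_k-(\gamma_k-\gamma_{k+1})\nu_{k+1}.
\end{equation}
The points $x_k=y_k+g_k$ then satisfy $x_{k+1}=x_k-h_kg_k$. Appendix~\ref{app:traj} verifies the following properties.

\begin{lemma}\label{lem:traj}
For large $T$, the recursion~\eqref{eq:back} is well defined, all $Y_k$ are positive, and $s_0\ge\dots\ge s_N=0$. Moreover, for $k<N$, we have $1-\gamma_k/\Lambda\le\xi_k\le1$ and $\ip{g_k}{\nu_{k+1}}\ge0$.
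\end{lemma}

\subsubsection{Construction of the Objective.}
The second coordinate of $x_\sigma$ is $v=\gamma_N-\delta b\Lambda$. Let $\mathcal P$ be the convex hull of $0,g_0,\dots,g_N$ and $(1,v)$, and define
\[
f(x)=\max_{u\in\mathcal P}\ \ip{u}{x}-\tfrac12\|u\|^2 .
\]
This function is convex, and its gradient is the projection onto $\mathcal P$, so it is $1$-smooth. It is minimized at the origin, where it vanishes.

We claim that $\nabla f(x_k)=g_k$. This holds if $g_k$ maximizes $\ip{y_k}{\cdot}$ over $\mathcal P$. By~\eqref{eq:back},
\[
\ip{y_k}{g_j-g_{j+1}}=(\gamma_j-\gamma_{j+1})Y_k(s_k-s_{j+1}),
\]
which is nonpositive for $j<k$ and nonnegative for $j\ge k$. So $g_k$ is a maximizer among $g_0,\dots,g_N$. Since $Y_k>0$, $Z_k\ge0$ and $v\le\gamma_N$, the values at $0$ and at $(1,v)$ are at most $\ip{y_k}{g_N}$. This proves the claim. Hence $x_0,\dots,x_N$ is the run of gradient descent on $f$, and $F_k=\ip{g_k}{y_k}$.

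\subsubsection{Bounding the Initial Distance.}
Since $\ip{\nu_{k+1}}{y_{k+1}}=0$, we have $F_{k+1}=\ip{g_k}{y_{k+1}}$. With Lemma~\ref{lem:traj}, this gives $F_k-F_{k+1}=\ip{g_k}{y_k-y_{k+1}}\le h_k\|g_k\|^2$. Summing the identity $\|x_k\|^2-\|x_{k+1}\|^2=h_k\bigl(2F_k+(2-h_k)\|g_k\|^2\bigr)$ therefore yields
\[
\|x_0\|^2\le\|x_N\|^2+2TF_N+\sum_{k<N}h_k(T_k+T_{k+1}+2)\|g_k\|^2 .
\]
Here $\|x_N\|^2=(Y_N+1)^2+\gamma_N^2$, $F_N=Y_N$ and $\|g_k\|^2\le1+(1+\Lambda^{-2})\gamma_k^2$. Also $\sum_kh_k(T_k+T_{k+1}+2)=T^2+2T$ and $T_k+T_{k+1}+2\le2t_k$. Since $Y_N+1+T=M$, we obtain
\begin{equation}\label{eq:dist}
\|x_0\|^2\le M^2+b^2\bigl(2\Lambda+2/\Lambda+t_N^{-2}\bigr).
\end{equation}

\subsubsection{Bounding the Reported Value.}
The first coordinate of $x_\sigma$ is $Y_N+1-\delta\sum_kh_k\xi_k\ge cT+1$. Taking $u=(1,v)$ in the definition of $f$ gives
\begin{equation}\label{eq:val}
2f(x_\sigma)\ge M+v^2 .
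\end{equation}
By~\eqref{eq:logs}, $\Lambda\ge(\log T-2)+0.6$ and $\delta\Lambda\to0$. Since $M\ge2T$ and $T\delta^2=1/(\log T-2)$,
\begin{equation}\label{eq:v}
\frac{Mv^2}{b^2}=M\Bigl(\delta\Lambda-\frac1{t_N}\Bigr)^2\ge\frac{2\Lambda^2}{\log T-2}-4\delta\Lambda\ge2\Lambda+1.2-o(1).
\end{equation}
For large $T$, the bounds~\eqref{eq:dist}--\eqref{eq:v} give $2Mf(x_\sigma)\ge\|x_0\|^2+b^2$ and $\|x_0\|^2\le5T^2$. Using $M\le(1+\delta)(2T+1)$ and $\delta\Lambda^4\to0$, we conclude that
\[
\frac{f(x_\sigma)}{\|x_0\|^2}\ge\frac{1+1/(20\Lambda^4)}{(1+\delta)(4T+2)}>\frac1{4T+2}\ .
\]
After rescaling, this proves (ii) for $c=c_+$.

The same instance handles all larger factors. Indeed, $2f(x_N)=M+2\delta T+\gamma_N^2$ with $\gamma_N\le1$, while~\eqref{eq:v} gives $v^2\ge T/(5\Lambda^3)$ for large $T$. By~\eqref{eq:val}, $f(x_\sigma)>f(x_N)$ for large $T$. By convexity, $f$ keeps increasing along the ray from $x_N$ beyond $x_\sigma$. \qed

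\begin{remark}
We have not optimized $K$ or $T_{\min}$, and the values our proofs give are large. For $h\le1$ and moderate $N$, the explicit threshold of~\cite{LG} is the one to use. Part (i) also needs a fixed margin below two, so it does not cover the dynamic or silver stepsizes. The next section has neither limitation.
\end{remark}

\section{Fixed Extrapolations are Optimal Among All Outputs}\label{sec:opt}
An \emph{output rule} receives $L$, $D$, the stepsizes, and the record $(x_k,f(x_k),\nabla f(x_k))_{k<N}$. It returns a point of $\R^d$, possibly at random. Its worst case is the supremum over $\Inst$ of its expected objective gap. A \emph{fixed extrapolation} returns $\sum_{j=0}^N\sigma_jx_j$, where the weights $\sigma_j\in\R$ sum to one and depend only on the stepsizes.

\begin{theorem}\label{thm:opt}
Consider any positive stepsizes, and let $\tau$ be given by~\eqref{eq:pep}. There is a fixed extrapolation whose worst case, in every dimension, is at most
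\begin{equation}\label{eq:value}
\frac{LD^2}{2\tau+1+\sqrt{4\tau+1}}\ .
\end{equation}
If $d\ge N+2$, no output rule has a smaller worst case.

If $(h_0,\dots,h_{N-2})$ is primitive, then $\tau=2S$, the lower bound holds for all $d\ge2$, and an optimal output is
\begin{equation}\label{eq:last}
x_{N-1}-\frac{3+\sqrt{8S+1}}{4L}\,\nabla f(x_{N-1}).
\end{equation}
\end{theorem}

So the optimal weights, which~\cite{LG} computed by branch-and-bound, can be read from the dual solution of one semidefinite program. The rule~\eqref{eq:last} needs no stored iterates and no advance knowledge of $N$.

\begin{corollary}\label{cor:closed}
For each of the families (i)--(iii) in Theorem~\ref{thm:intro2} and every $d\ge2$, the least worst case of any output rule is~\eqref{eq:closed}, and~\eqref{eq:last} attains it.
\end{corollary}
\begin{proof}
Family (i) is primitive by Theorem~\ref{thm:prim}. For the others, we use~\cite[Theorem 3.1]{ZJ}: if two primitive schedules with sums $u$ and $u'$ are joined by the single step
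\[
\tfrac12\Bigl(-u-u'+\sqrt{(u+u'+2)^2+4(u+1)(u'+1)}\Bigr),
\]
the result is primitive. The empty schedule is primitive. Repeatedly joining it on the right produces the dynamic sequence. Repeatedly joining a schedule to itself produces the silver sequence.
\end{proof}

For $h=1$ we have $S=N$. Table~\ref{tab} shows that~\eqref{eq:closed} then agrees with the values computed in~\cite{LG}. The same expression appears in~\cite[Section 5.2]{LG} as the numerically observed optimum of simple extrapolation on one-dimensional problems. By Corollary~\ref{cor:best}, simple extrapolation cannot reach it in the plane when $N$ is large.

\begin{table}[h]
\centering\footnotesize
\begin{tabular}{|l|c|c|c|c|c|}
\hline
 & $N=5$ & $N=10$ & $N=15$ & $N=20$ & $N=25$\\
\hline
Optimal extrapolation reported in~\cite[Table 2]{LG} & 0.0365 & 0.0200 & 0.0139 & 0.0107 & 0.0087\\
$1/(4N+1+\sqrt{8N+1})$ & 0.03649 & 0.02000 & 0.01389 & 0.01067 & 0.00868\\
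\hline
\end{tabular}
\caption{The optimal worst-case objective gap for $L=D=h=1$.}\label{tab}
\end{table}

\subsection{Proof of Theorem~\ref{thm:opt}}
Let $\theta=(1+\sqrt{4\tau+1})/2$. Then $\theta^2-\theta=\tau$, and~\eqref{eq:value} equals $D^2/(2\theta^2)$. The passage from $\tau$ to $\theta^2$ is the final step of the optimized gradient method~\cite{KF}. Hiding the minimizer in an unexplored direction is the device behind the lower bounds of~\cite{Drori,SPGM,Hallak}. The additional point here is that duality in~\eqref{eq:pep} supplies one set of weights that works for all runs.

\subsubsection{Fixed Weights from Duality.}
Problem~\eqref{eq:pep} has a feasible point with $G\succ0$. To see this, take a diagonal quadratic on $\R^{N+1}$ with distinct eigenvalues in $(0,1]$, and a unit vector $x_0$ with no zero entries. Then $x_0,g_0,\dots,g_n$ are obtained by applying polynomials in the Hessian, of degrees $0,\dots,N$, to $x_0$. So they are linearly independent.

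All other constraints are affine, so Lagrange multipliers exist~\cite[Theorem 28.2]{Rock}. That is, there are $\mu_k,\lambda_{i,j},\zeta\ge0$ such that
\[
t+\sum_k\mu_k(F_k-t)+\sum_{i,j}\lambda_{i,j}Q_{i,j}+\zeta(1-\|x_0\|^2)\le\frac1{2\tau}
\]
for all real $t,F_0,\dots,F_n$ and all $G\succeq0$. Varying $t$ gives $\sum_k\mu_k=1$, and setting all variables to zero gives $\zeta\le1/(2\tau)$. By homogeneity,
\[
\tfrac12\|x_0\|^2-\tau\sum_k\mu_kF_k-\tau\sum_{i,j}\lambda_{i,j}Q_{i,j}\ge0
\]
for all values of the variables. This expression therefore does not depend on the $F_k$, and it is a nonnegative quadratic form in $x_0,g_0,\dots,g_n$. No $Q_{i,j}$ contains $\|x_0\|^2$. Completing the square thus writes it as $\frac12\|z\|^2+\Psi(g_0,\dots,g_n)$, where $z=x_0-\sum_k\alpha_kg_k$ for fixed scalars $\alpha_k$. Choosing $x_0$ so that $z=0$ shows $\Psi\ge0$. Hence every instance satisfies
\begin{equation}\label{eq:pot}
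\tau\sum_k\mu_kF_k+\tfrac12\|z\|^2\le\tfrac12\|x_0\|^2 .
\end{equation}
Now report $x_\sigma=(1-1/\theta)\sum_k\mu_ky_k+z/\theta$. Since $g_k=(x_k-x_{k+1})/h_k$, this is a fixed extrapolation. Lemma~\ref{lem:model}, the identity $1-1/\theta=\tau/\theta^2$, and~\eqref{eq:pot} give
\[
f(x_\sigma)\le\frac{\tau}{\theta^2}\sum_k\mu_kF_k+\frac{\|z\|^2}{2\theta^2}\le\frac{D^2}{2\theta^2}\ .
\]

\subsubsection{No Output Rule Does Better.}
Realize an optimal solution of~\eqref{eq:pep} by vectors in $\R^d$, and let $u$ be a unit vector orthogonal to all of them. This is possible when $d\ge\operatorname{rank}G+1$, and in particular when $d\ge N+2$. With $t=1/(2\tau)$ and $\gamma=\sqrt{t/\theta}$, define
\[
\Phi_\pm(y)=\max\Bigl\{0,\ \max_{k\le n}\bigl(F_k+\ip{g_k}{y-y_k}\bigr),\ t\pm\gamma\ip{u}{y}\Bigr\},\qquad
f_\pm(x)=\min_y\ \Phi_\pm(y)+\tfrac12\|x-y\|^2 .
\]
The Moreau envelopes $f_\pm$ are convex and $1$-smooth. The constraints of~\eqref{eq:pep} give $\Phi_\pm(y_k)=F_k$ and $g_k\in\partial\Phi_\pm(y_k)$. So $\nabla f_\pm(x_k)=g_k$ and $f_\pm(x_k)=F_k+\frac12\|g_k\|^2$, and the two functions produce the same record.

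Since $Q_{\star,k}\ge0$, the function $f_\pm$ attains its minimum value $0$ at $\mp(t/\gamma)u$. This point is within distance $D_0:=\sqrt{1+t\theta}$ of $x_0$. The last affine piece of $\Phi_\pm$ gives $f_\pm(x)\ge t\pm\gamma\ip{u}{x}-\gamma^2/2$. Hence, for every $x$,
\[
\frac{f_+(x)+f_-(x)}2\ge t\Bigl(1-\frac1{2\theta}\Bigr)=\frac{D_0^2}{2\theta^2}\ ,
\]
where we used $t=1/(2\theta(\theta-1))$. Rescale both instances so that $D_0$ becomes $D$. Any rule has the same output distribution on the two, so its expected gap is at least $D^2/(2\theta^2)$ on one of them.

\subsubsection{The Primitive Case.}
If $P_0\ge0$, then~\eqref{eq:star} and $F_n\le\ip{g_n}{y_n}$ give
\begin{equation}\label{eq:primpot}
2SF_n+\tfrac12\|y_n-Sg_n\|^2\le\tfrac12\|x_0\|^2 .
\end{equation}
Every feasible point of~\eqref{eq:pep} comes from an instance minimized at the origin, namely the envelope above with the last affine piece omitted. So~\eqref{eq:primpot} gives $\tau\ge2S$, and $\tau=2S$ by~\eqref{eq:taurange}. The Huber solution is then optimal in~\eqref{eq:pep}. It has rank one, so $d\ge2$ suffices for the lower bound.

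Finally, \eqref{eq:primpot} is~\eqref{eq:pot} with $\mu_n=1$ and $z=y_n-Sg_n$. The resulting output is $x_n-(1+S/\theta)g_n$. Since $S/\theta=(\theta-1)/2$, this is~\eqref{eq:last}. \qed

\appendix
\section{Deferred Proofs}

\subsection{Proof of Lemma~\ref{lem:R}}\label{app:R}
We use the notation of Section~\ref{sec:prim}. The constants $C_1,C_2,C_3$, and the meaning of ``large $S$'', depend only on $\hmax$. We bound $P_0$ from below and $\|R\|$ from above in terms of the numbers $e_k$, and then compare the two.

\paragraph{A lower bound on $P_0$.}
Let $m$ be the first index with $T_m\ge4B^3$, so that $T_m<4B^3+2$. For large $S$, we have $A_m\ge2B+1$, and Theorem~\ref{thm:prim} applies to $(h_m,\dots,h_{n-1})$. Thus $P_m\ge0$. Applying Lemma~\ref{lem:prepend} for $k=m-1,\dots,0$, and then Lemma~\ref{lem:chain} to $P_m$, gives
\[
P_0\ge\frac1B\sum_{k<m}h_ke_k+P_m\ge\frac1B\sum_{k<m}h_ke_k+\sum_{k=m}^{n-1}h_k\bigl(2(T_{k+1}-T_m)-B\bigr)e_k .
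\]
Since $e_k$ is nonincreasing, half of the first term satisfies
\[
\frac1{2B}\sum_{k<m}h_ke_k\ge2B^2e_m\ge2B\sum_{k\ge m:\ T_{k+1}\le T_m+B}h_ke_k .
\]
Moving this amount into the second sum makes every coefficient of $h_ke_k$ there at least $B$. With $C_1=8B^3+4+B$, we obtain
\begin{equation}\label{eq:weights}
P_0\ge\sum_{k<n}h_k\,\omega(T_{k+1})\,e_k\ge0,\qquad\omega(t):=\max\Bigl\{\frac1{2B},\ 2t-C_1\Bigr\}.
\end{equation}

\paragraph{The first half of the run.}
Let $\bar g_k=(x_k-y)/A_k=\sum_{j=k}^nw_jg_j/A_k$ be the average of the remaining gradients, so that $R=S(\bar g_0-g)$. Jensen's inequality gives $\|\bar g_k\|^2\le\|g\|^2+I_k/A_k$. The inequality $Q_{n,k}\ge0$ gives $A_k\ip{g_k}{\bar g_k}\ge A_k\|g\|^2+\varphi_k+e_k$. By Lemma~\ref{lem:chain},
\begin{equation}\label{eq:chord}
\|g_k-\bar g_k\|^2\le e_k+\frac{I_k-2\varphi_k-2e_k}{A_k}\le\Bigl(1+\frac B{A_k}\Bigr)e_k .
\end{equation}
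Let $l$ be the first index with $T_l\ge S/2$. For $S\ge8$, we have $l\le n$ and $S/4\le A_l\le S/2$. With $\chi=1+2B/S$, inequality~\eqref{eq:chord} then gives $\|g_k-\bar g_k\|\le\chi\sqrt{e_k}$ for $k\le l$. Also $\bar g_k-\bar g_{k+1}=h_k(g_k-\bar g_k)/A_{k+1}$, and $S/A_{k+1}\le1+4T_{k+1}/S$ for $k<l$. Therefore
\begin{equation}\label{eq:first}
S\|\bar g_0-g_l\|\le\chi\sum_{k<l}h_k\Bigl(1+\frac{4T_{k+1}}S\Bigr)\sqrt{e_k}+\chi S\sqrt{e_l}\ .
\end{equation}

\paragraph{The second half of the run.}
Let $u=g_l-g$ and $z=y-ag$. Adding $Q_{\star,l}\ge0$ and $Q_{l,n}\ge0$ gives $\ip{u}{y_l}\ge-q$. Substitute
\[
y_l=ag+(A_l-1)g_l+z+A_l(\bar g_l-g_l),\qquad2\ip{u}{g}=e_l-\|u\|^2,\qquad2\ip{u}{g_l}=e_l+\|u\|^2 .
\]
The result is
\[
(a-A_l+1)\|u\|^2\le2q+(a+A_l-1)e_l+2\|u\|\bigl(\|z\|+A_l\chi\sqrt{e_l}\bigr).
\]
Since $a-A_l+1\ge S/2$ and $a+A_l-1\le5S/2$, multiplying by $2S$ gives
\[
(S\|u\|)^2\le4Sq+5S^2e_l+S\|u\|\bigl(4\|z\|+2\chi S\sqrt{e_l}\bigr).
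\]
Solving this quadratic inequality, we get
\begin{equation}\label{eq:second}
S\|g_l-g\|\le4\|z\|+2\sqrt{Sq}+5\chi S\sqrt{e_l}\ .
\end{equation}

\paragraph{Combining the estimates.}
We have $\sum_{k<l}h_kT_{k+1}\ge T_l^2/2\ge S^2/8$. By monotonicity of $e_k$, it follows that $S\sqrt{e_l}\le\frac8S\sum_{k<l}h_kT_{k+1}\sqrt{e_k}$. Adding~\eqref{eq:first} and~\eqref{eq:second} now gives
\[
\|R\|\le\chi\sum_{k<l}h_k\Bigl(1+\frac{52T_{k+1}}S\Bigr)\sqrt{e_k}+4\|z\|+2\sqrt{Sq}\ .
\]
By the Cauchy--Schwarz inequality and~\eqref{eq:weights}, the square of the first term is at most $P_0$ times
\[
\chi^2\sum_{k<l}\frac{h_k(1+52T_{k+1}/S)^2}{\omega(T_{k+1})}\le\chi^2\Bigl(\int_0^S\frac{dt}{\omega(t)}+C_2\Bigr)\le\frac12\log S+C_3 .
\]
The first inequality holds because $\omega$ is nondecreasing, $t/\omega(t)$ is bounded, and $T_l\le S$. The second holds because $\int_0^Sdt/\omega(t)\le B(C_1+1)+\frac12\log(2S)$ and $(\chi^2-1)\log S$ is bounded. \qed

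\subsection{Proof of Lemma~\ref{lem:traj}}\label{app:traj}
Take $T\ge100$, so that $\Lambda\ge2$ and $t_N\le1.04\,T$. We show by backward induction on $k$ that
\[
Y_j\ge\tfrac78T\quad(j\ge k)\qquad\text{and}\qquad0=s_N\le\dots\le s_k\le1/\Lambda .
\]
The other two claims are established along the way. The case $k=N$ is clear. Suppose the statement holds for $k+1$. Then $g_k$ and $y_k$ are defined, and for $j\ge k$,
\[
\xi_j=1-\sum_{i=j}^{N-1}(\gamma_i-\gamma_{i+1})s_{i+1}\in[1-\gamma_j/\Lambda,\ 1].
\]
We also have $y_j=y_N+g_N-g_j+\sum_{i=j}^{N-1}h_ig_i$ for $j\ge k$. Its two coordinates give
\begin{equation}\label{eq:coords}
Y_j\ge T-\frac1\Lambda\sum_{i<N}h_i\gamma_i=T-b\ge\tfrac78T,\qquad Z_j\le\sum_{i=j}^{N-1}h_i\gamma_i\le b\Lambda=\frac T{2\Lambda}\ .
\end{equation}
In particular, $s_k\le1/\Lambda$.

It remains to show $s_k\ge s_{k+1}$. By~\eqref{eq:logs}, \eqref{eq:coords} and the inequality $\log x\le x/\mathrm e$,
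\[
s_{k+1}\le\frac8{7T}\cdot\frac{3b}2\log\frac{t_N}{t_{k+1}}\le\frac{12\,t_N}{7\mathrm e\,T}\,\gamma_{k+1}\le\frac23\gamma_k .
\]
Since $\xi_k\le1$, it follows that $\ip{g_k}{\nu_{k+1}}=\gamma_k-s_{k+1}\xi_k\ge\gamma_k/3$. Next, $\gamma_k-\gamma_{k+1}=h_k\gamma_k/t_{k+1}\le h_k\gamma_k/4$ and $\|\nu_{k+1}\|^2\le5/4$. Taking the inner product of the second equation in~\eqref{eq:back} with $\nu_{k+1}$ gives
\[
Y_k(s_k-s_{k+1})=\ip{y_k}{\nu_{k+1}}\ge h_k\gamma_k\Bigl(\frac13-\frac5{16}\Bigr)>0 .
\]
This completes the induction. \qed

\end{document}
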